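# Kolmogorov's Theorem with Four Terms

Claude

*Autonomous unpublished manuscript*

Abstract—*Kolmogorov's theorem represents a continuous function of two variables as a sum of five terms* $\phi(\alpha(x)+\beta(y))$, *and five is the least possible number when the inner functions are fixed in advance. We prove that every continuous function on the square is nevertheless exactly a sum of four such terms. Three of them have universal inner functions and the fourth is of the form* $a(x)+b(y)$. *For every* $n\ge2$ *we determine how many universal terms must be added to a sum of one-variable functions to represent all continuous functions of* $n$ *variables: the number is* $\min\{3n-3,2n+1\}$. *For uniform approximation on the square with uniformly bounded outer functions, three terms are necessary and sufficient.*

Keywords—Kolmogorov's superposition theorem, Feedforward neural networks, Kolmogorov–Arnold networks, Number of hidden units, Exact representation, Uniform approximation, Sigmoidal activation function.

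## 1. INTRODUCTION

A basic question about any network architecture is how many hidden units it needs to implement all continuous functions. For networks built from additions and one-variable functions, Kolmogorov (1957) showed that $2n+1$ units suffice for $n$ inputs. Hecht-Nielsen (1987) brought this theorem into neurocomputing, and Kůrková (1992) used it to derive approximation theorems for perceptron networks with any sigmoidal activation function. The same theorem underlies Kolmogorov–Arnold networks (Liu et al., 2024), in which all the one-variable functions are learned.

Kolmogorov's theorem has been improved in several respects (Sprecher, 1965, Lorentz, 1966, Kahane, 1975), but as far as we know the number $2n+1$ has not been lowered for any $n\ge2$. It is commonly described as optimal, on the strength of a theorem of Sternfeld (1985); see also Levin (1990), Skopenkov (2010) and Dzhenzher (2021). That theorem, however, assumes that the inner functions are chosen before the function to be represented. No such assumption is made when one asks, with Hilbert, whether a given function is a superposition of a given shape. Nor is it made in Kůrková's Theorem 1, or when a network is trained.

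In this paper we show that without this assumption Kolmogorov's number is not optimal: four terms represent every continuous function of two variables exactly. Only one of the four needs inner functions adapted to the target, and it amounts to direct links from the inputs to the output. We find, in every dimension, the least number of hidden units with universal inner functions in a network with such links. We also find the least number of terms needed for approximation on the square with bounded outer functions.

Section 2 fixes the notation. Section 3 recalls the earlier theorems and states ours, together with what they leave open. The proofs are in Section 4.

## 2. PRELIMINARIES

We write $I=[0,1]$. By $C(X)$ we denote the space of continuous real functions on $X$, and by $\|f\|$ the supremum norm. Distances in $I^n$ are taken in the maximum norm. The **modulus of continuity** $\omega_f(\delta)$ is the largest difference of values of $f$ at two points at distance at most $\delta$. For a continuous function $g$ on a closed interval $J$, $\operatorname{osc}(g,J)$ is the length of $g(J)$.

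A **term** is a function on $I^n$ of the form $\phi(\sum_{p=1}^n\psi_p(x_p))$, where the **outer function** $\phi$ and the **inner functions** $\psi_p$ are continuous. In particular, a sum $\sum_p a_p(x_p)$ of continuous functions is a term.

A function $\sigma:\mathbb R\to I$ is **sigmoidal** if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. By $S(\sigma)$ we denote the set of finite sums $\sum_i a_i\sigma(b_it+c_i)$. These sums uniformly approximate every continuous function on a closed interval (Kůrková, 1992, Lemma 1).

Real numbers are **integer independent** if no nontrivial linear combination of them with integer coefficients vanishes.

By a **measure** we mean a finite signed Borel measure. Its total variation is $\|\mu\|$, and its image under a map $\xi$ is $\xi_*\mu$. A bounded operator between Banach spaces is onto if and only if its adjoint is bounded below. This gives the following criterion, used by Sternfeld (1985). Let $X$ be a compact metric space and $\xi_1,\dots,\xi_r\in C(X)$. Then every $f\in C(X)$ equals $\sum_i g_i\circ\xi_i$ for some continuous $g_i$ if and only if there is $c>0$ such that

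$$\sum_{i=1}^r\|\xi_{i*}\mu\|\ge c\|\mu\|\quad\text{for every measure }\mu\text{ on }X.\tag{1}$$

## 3. MAIN RESULTS

Kolmogorov (1957) proved that for every $n\ge2$ there are $\psi_{pq}\in C(I)$ such that every $f\in C(I^n)$ can be written as

$$f(x_1,\dots,x_n)=\sum_{q=1}^{2n+1}\phi_q\Big(\sum_{p=1}^n\psi_{pq}(x_p)\Big)$$

with continuous $\phi_q$. The first results on the necessary number of terms concerned two variables. Arnold (1957) showed that single terms are not dense in $C(I^2)$. Doss (1963) showed that four terms with fixed monotone inner functions do not represent all of $C(I^2)$. Sternfeld (1985) settled the case of fixed inner functions completely: *if $X$ is a compact metric space of dimension $d\ge2$ and $\xi_1,\dots,\xi_{2d}\in C(X)$, then some $f\in C(X)$ is not of the form $\sum_i g_i\circ\xi_i$ with continuous $g_i$.*

So for every choice of inner functions in four terms, some continuous function on the square is not represented. Our first theorem shows that no function escapes all choices.

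**THEOREM 1.** *There exist monotone Lipschitz functions $\alpha_q,\beta_q:I\to\mathbb R$ $(q=1,2,3)$ such that for every $f\in C(I^2)$ there are continuous functions $a,b,\phi$ with*

$$f(x,y)=a(x)+b(y)+\sum_{q=1}^3\phi\big(\alpha_q(x)+\beta_q(y)\big)$$

*for every $(x,y)\in I^2$. In particular, every continuous function on $I^2$ is a sum of four terms.*

The functions $a,b,\phi$ enter this formula linearly. The representation therefore keeps a feature stressed by Kůrková (1992): fitting the part that depends on $f$ is a linear problem.

In the language of networks, direct links from two inputs to the output replace two of Kolmogorov's five hidden units. One might expect $n$ such links to replace $n$ units. In fact they replace two units for $n=2$, one for $n=3$, and none for $n\ge4$.

**THEOREM 2.** *Let $n\ge2$. Functions $\psi_{pq}\in C(I)$ such that every $f\in C(I^n)$ has the form*

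$$f(x_1,\dots,x_n)=\sum_{p=1}^n a_p(x_p)+\sum_{q=1}^k\phi_q\Big(\sum_{p=1}^n\psi_{pq}(x_p)\Big)\tag{2}$$

*with continuous $a_p,\phi_q$ exist if and only if $k\ge\min\{3n-3,\,2n+1\}$.*

Kůrková's Theorem 1 asserts that every continuous function is approximated by $k$ terms built from functions in $S(\sigma)$, and its proof gives $k=2n+1$. For two variables, giving up exactness saves one more term than Theorem 1 does.

**THEOREM 3.** *(i) Every $f\in C(I^2)$ is a uniform limit of sums of three terms whose outer functions are bounded by $\|f\|$. For every sigmoidal $\sigma$ and every $\epsilon>0$ there are $\phi_q,\alpha_q,\beta_q\in S(\sigma)$ such that $|f(x,y)-\sum_{q=1}^3\phi_q(\alpha_q(x)+\beta_q(y))|<\epsilon$ on $I^2$.*

*(ii) For every $K>0$ there is a continuous $f:I^2\to I$ at distance at least $1/4$ from every sum of two terms whose outer functions are bounded by $K$. Some continuous function on $I^2$ is not a sum of two terms.*

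Thus the least number of terms that represents every continuous function on the square is three or four. We have not been able to decide which. For $n\ge3$, Theorem 2 shows that direct links alone cannot bring the total below $2n+1$. It does not exclude a saving when all inner functions depend on $f$, and we leave that question open.

## 4. MATHEMATICAL PROOFS

We first describe the idea of the proof of Theorem 1. As in Kolmogorov (1957) and Kůrková (1992), the inner functions are approximated by staircases whose slopes lie over different intervals, and integer independence lets an inner sum identify a box. A term gives the right sign at a point unless a coordinate of the point lies under one of its slopes. With three terms, two may be wrong at once.

However, if just one coordinate lies under a slope and the term gives a wrong sign, then that coordinate alone determines the sign given. A function of one variable can therefore cancel half of the error. This turns a loss into, at worst, a tie, and ties occur only on a finite set. We perturb the staircases near that set and repeat. A tie that survives thirteen rounds forces two points of opposite signs to have the same first and third inner sums, which monotonicity rules out.

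The passage from approximation to exact representation uses the category method of Hedberg (1971) and Kahane (1975).

Up to the end of Lemma 6, $(n,k)$ is either $(2,3)$ or $(3,6)$. Let $\mathcal P$ be the set of systems $\psi=(\psi_{pq})$, $p\le n$, $q\le k$, of functions in $C(I)$ such that $\psi_{23}$ is nonincreasing and all the others are nondecreasing. It is complete in the supremum metric.

Put $\Psi_q(x)=\sum_p\psi_{pq}(x_p)$. We call the functions $x_1,\dots,x_n,\Psi_1,\dots,\Psi_k$ **features**. A **superposition of size at most $M$** is a function $\sum_\xi g_\xi\circ\xi$, where $\xi$ runs over the features and $\sum_\xi\|g_\xi\|\le M$. It is **continuous** if all $g_\xi$ are continuous, and **discrete** if all $g_\xi$ have finite supports.

A **signed set** is a compact set $X\subseteq I^n$ with a continuous function $s:X\to\{-1,1\}$.

**LEMMA 1.** *Let $X$ be a signed set, $w\in C(X)$, and let $h$ be a discrete superposition of size at most $M$ with $sh\ge w$ on $X$. For every $\eta>0$ there is a continuous superposition $\tilde h$ of size at most $M$ with $s\tilde h>w-\eta$ on $X$. This inequality persists, with the same functions $g_\xi$, under small perturbations of $\psi$.*

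*Proof.* Otherwise the convex set of all functions $s\tilde h-w$ misses the open convex set $\{g\in C(X):g>-\eta\}$. By the Hahn–Banach theorem there is a probability measure $\nu$ on $X$ with $\int(s\tilde h-w)\,d\nu\le-\eta$ for all $\tilde h$. A finitely supported function is a pointwise limit of continuous functions of the same norm. By dominated convergence $\int(sh-w)\,d\nu\le-\eta$, a contradiction. The last assertion follows from compactness. ∎

A **stage** consists of a signed set $X$, a system $\psi\in\mathcal P$ and finite sets $A_{pq}\subset\mathbb R$ with the following properties.

- **(A)** For each $q$, the sets $A_{1q},\dots,A_{nq}$ are disjoint and their union is integer independent.
- **(B)** For each $x\in X$ and each $p$, there is at most one $q$ with $\psi_{pq}(x_p)\notin A_{pq}$. If there is one, we say that the coordinate $x_p$ has **type** $q$. In that case, on a neighborhood of $x_p$, the function $\psi_{pq}$ is strictly monotone and the functions $\psi_{pq'}$, $q'\ne q$, are constant.
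- **(C)** For each $q$, the sign of a point $x\in X$ is determined by its **$q$-code** $(\psi_{1q}(x_1),\dots,\psi_{nq}(x_n))$.

By (B) and monotonicity, a coordinate $x_p$ of type $q$ is determined by $\psi_{pq}(x_p)$.

A **$q$-sum** is a number $a_1+\dots+a_n$ with $a_p\in A_{pq}$. By (A) it determines its summands. Let $\phi_q(a_1+\dots+a_n)$ be the sign of the points of $X$ with $q$-code $(a_1,\dots,a_n)$, if there are any, and let $\phi_q=0$ everywhere else. We now attach to a stage a function $h^0$ and its zero set $Z^0\subseteq X$.

*The case $n=2$.* Fix $q$ and write $A=A_{1q}$, $B=A_{2q}$. For $a,a'\in A$ and $b,b'\in B$ put

$$\lambda_q(a+b'-b)=\phi_q(a+b')\quad(b\ne b'),\qquad \kappa_q(b+a'-a)=\phi_q(a'+b)\quad(a\ne a'),$$

and let $\lambda_q,\kappa_q$ vanish elsewhere. By (A) they are well defined, $\lambda_q$ vanishes on $A$, and $\kappa_q$ vanishes on $B$. At a point with $q$-code $(u,v)$ put

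$$h_q=2\phi_q(u+v)-\lambda_q(u)-\kappa_q(v).$$

Let $j_q$ be the number of coordinates of type $q$ of a point of $X$. If $j_q=0$, then $sh_q=2$. If $j_q=2$, then $sh_q\ge-4$.

Let $j_q=1$, say $u\notin A$ and $v\in B$. If $u+v$ is a $q$-sum $a+b'$, then $b'\ne v$ and $\lambda_q(u)=\phi_q(u+v)$, so $h_q=\lambda_q(u)$. Otherwise $h_q=-\lambda_q(u)$. In both cases $sh_q\ge-1$.

Hence $sh_q\ge2-3j_q$ always, and $h^0=h_1+h_2+h_3$ satisfies

$$sh^0\ge6-3(j_1+j_2+j_3)\ge0.$$

On $Z^0$ all these inequalities are equalities. So both coordinates of a point of $Z^0$ have types, and for each $q$ the point is of one of four kinds.

| Kind | $j_q$ | Value $u+v$ | $\lambda_q(u)$ or $\kappa_q(v)$ at a coordinate of type $q$ |
|---|---|---|---|
| **plain** | 0 | a $q$-sum, with $\phi_q=s$ | |
| **head** | 1 | a $q$-sum, with $\phi_q=-s$ | $-s$ |
| **single tail** | 1 | not a $q$-sum | $s$ |
| **double tail** | 2 | a $q$-sum, with $\phi_q=-s$ | $s$ |

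By the last column, $Z^0$ is finite.

*The case $n=3$.* Put $h^0=\sum_{q=1}^6\phi_q\circ\Psi_q$. If $j$ different types occur among the coordinates of a point of $X$, then $sh^0\ge(6-j)-j\ge0$. At a point of $Z^0$ the coordinates have three different types, and $\phi_q\circ\Psi_q=-s$ for each of these types $q$. So if $x_p$ has type $q$, then

$$\psi_{pq}(x_p)=a'_p+\sum_{r\ne p}(a'_r-a_r),\tag{3}$$

where $a_r=\psi_{rq}(x_r)\in A_{rq}$, and $(a'_1,a'_2,a'_3)\in A_{1q}\times A_{2q}\times A_{3q}$ is the $q$-code of a point of $X$ of the opposite sign. Again $Z^0$ is finite.

In both cases, two points of $X$ are called **$\xi$-partners** if they have opposite signs and the same value of the feature $\xi$. Let $Z^{j+1}$ consist of those points of $Z^j$ that have a $\xi$-partner in $Z^j$ for every feature $\xi$. We call $Z=Z^4$ the **core** of the stage.

**LEMMA 2.** *For every stage there is a discrete superposition $h$ of size at most $M=130000$ with $h=0$ on $Z$ and $sh\ge1$ on $X\setminus Z$.*

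*Proof.* On $X$, the function $h^0$ coincides with a discrete superposition of size at most $12$. It has integer values, so $sh^0\ge1$ on $X\setminus Z^0$.

Suppose that $h^j=0$ on $Z^j$ and $sh^j\ge1$ on $X\setminus Z^j$. If there are points of $Z^j$ with $\xi=t$ and they all have the same sign, let $g_\xi(t)$ be that sign. Otherwise let $g_\xi(t)=0$. Then $g=\sum_\xi g_\xi\circ\xi$ is discrete, has size at most $9$, vanishes on $Z^{j+1}$, and satisfies $sg\ge1$ on $Z^j\setminus Z^{j+1}$. So $h^{j+1}=10h^j+g$ has the same two properties with respect to $Z^{j+1}$. Take $h=h^4$. ∎

**LEMMA 3.** *Let a stage with core $Z$ be given, and let $\delta>0$ be small enough. Let $X'$ be the set of points of $X$ within distance $\delta$ of $Z$, and let $\pi:X'\to Z$ be the nearest point map. Then there are stages on $X'$, with systems $\psi'$ arbitrarily near $\psi$, such that for all $x,y\in X'$:*

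- **(P1)** *$\pi$ preserves signs and types of coordinates;*
- **(P2)** *if $\psi'_{pq}(x_p)=\psi'_{pq}(y_p)$ for some $q$, then $\pi x$ and $\pi y$ have the same $p$-th coordinate;*
- **(P3)** *if $\Psi'_q(x)=\Psi'_q(y)$, then $\Psi_q(\pi x)=\Psi_q(\pi y)$.*

*Proof.* For each $p$, surround each $p$-th coordinate of a point of $Z$ by the closed interval of radius $2\delta$ in $I$, and give the interval the type of its center. Take $\delta$ so small that these intervals are disjoint and lie in the neighborhoods from (B). Require also that $s$ is constant on the part of $X$ near each point of $Z$, and that the boxes around points of $Z$ with different values of $\Psi_q$ have disjoint $\Psi_q$-images.

Put $\psi'_{pq}=\psi_{pq}+\theta_{pq}$. Here $\theta_{pq}$ is small, continuous, monotone in the direction prescribed for $\psi_{pq}$, and takes different constant values on the different intervals. Then different intervals have disjoint $\psi'_{pq}$-images, which gives (P2).

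Let $A'_{pq}$ consist of the values of $\psi'_{pq}$ on the intervals whose type is not $q$. Then (B) and (P1) hold, and (C) follows from (P1) and (P2). The constants can be varied in a nonempty open set, and (A) holds when they avoid countably many hyperplanes. Finally, (P3) holds when the $\theta_{pq}$ are small enough. ∎

A **chain** is a sequence of stages, each obtained from the preceding one by Lemma 3. Denote their signed sets by $X_1,X_2,\dots$ and their cores by $Z_1,Z_2,\dots$. When a point is regarded as an element of $X_l$, its types, codes and features refer to the $l$-th stage. Since $\pi$ maps $X_{l+1}$ into $Z_l\subseteq X_l$, every point of $X_{l+1}$ has an **image** in each of $Z_l,\dots,Z_1$.

Let $n=2$. A vertical or horizontal line through a point of $Z^0$ has the type $q$ of its constant coordinate. Each point of $Z^0$ on the line is a head or a tail for this $q$. By the table, *the heads of a line have one sign and its tails have the other*. On the vertical line where $\psi_{1q}=a+b'-b$, every head has $q$-code $(a+b'-b,\,b)$, and every $\Psi_q$-partner in $Z^0$ of a head is plain with $q$-code $(a,b')$. Horizontal lines are symmetric. So (P2) gives:

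- **(U)** Two heads of the same line of type $q$ in $Z_{l+1}$ have the same image in $Z_l$. So do any two of their $\Psi_q$-partners in $Z_{l+1}$.

A **hexagon** in $Z_l$ is a family of six points $(x_i,y_j)\in Z_l$, with $i,j\in\{1,2,3\}$ and $i\ne j$, such that the points with indices $12,23,31$ have one sign and the other three have the opposite sign. Its six **sides** join vertices with a common $i$ or a common $j$. A path of three sides joins **opposite** vertices $(x_i,y_j)$ and $(x_j,y_i)$. A hexagon is a **$q$-hexagon** if $\Psi_q$ takes equal values at opposite vertices. This is Thomsen's figure from web geometry (Blaschke & Bol, 1938).

Each side joins a tail and a head of its line, and we direct it toward the head. By (P1)–(P3), $\pi$ maps hexagons to hexagons and $q$-hexagons to $q$-hexagons. It also preserves the directions of sides. Indeed, a head shares its value of $\Psi_q$ with a point having no coordinate of type $q$, so by (P1) and (P3) its image is a head.

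**LEMMA 4.** *Let $n=2$ and $P\in Z_{l+1}$. For each $q$, the point $\pi P$ is a vertex of a $q$-hexagon in $Z_l$.*

*Proof.* We work in stage $l+1$ with a fixed $q$. It suffices to find numbers $u_i,v_i$ with

$$u_1-v_1=u_2-v_2=u_3-v_3$$

such that the pairs $(u_i,v_j)$, $i\ne j$, are codes of points of $X_{l+1}$ with the signs required of a hexagon, and one of them is the code of $P$. By (P1)–(P3), the images of these points form a $q$-hexagon.

First we find such six codes containing the code of a given tail $T\in Z^2$ of sign $s$. By symmetry, let the first coordinate of $T$ have type $q$. Write its code as $(u_1,v_2)$. Since $\lambda_q(u_1)=s$, we have $u_1=u_3+v_1-v_3$ with $u_3\in A$ and distinct $v_1,v_3\in B$, and $(u_3,v_1)$ is a code of sign $s$. The partner of $T$ on its vertical line is a head, so $(u_1,v_3)$ is a code of sign $-s$.

Suppose that $T$ is a double tail. Then $v_2=b+u_2-a$ with $b\in B$ and distinct $u_2,a\in A$. As $u_1+v_2$ is a $q$-sum, (A) gives $a=u_3$ and $b=v_3$. Thus $u_1+v_2=u_2+v_1$, and the table shows that $(u_2,v_1)$ is a code of sign $-s$. The preceding paragraph, applied to the horizontal line, shows that $(u_2,v_3)$ is a code of sign $s$ and $(u_3,v_2)$ is a code of sign $-s$.

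Suppose that $T$ is a single tail. Then $v_2\in B$ and $v_2\ne v_3$. A $\Psi_q$-partner $T'\in Z^1$ of $T$ is also a single tail, and its value of $\Psi_q$ is $u_3+v_1+v_2-v_3$. By (A), the code of $T'$ is either $(u_1,v_2)$ or $(u_2,v_1)$, where $u_2=u_3+v_2-v_3$. The first is excluded by (C). Applying to $T'$ what we proved for $T$, we see that $(u_3,v_2)$ is a code of sign $-s$ and $(u_2,v_3)$ is a code of sign $s$.

This settles the tails in $Z^2$. A head in $Z^3$ has on its line a partner in $Z^2$, which is a tail, and the six codes of that tail include the code of the head. Finally, a plain point $P\in Z^4$ has a $\Psi_q$-partner in $Z^3$, which is a head or a double tail. Among the six codes found for this partner, the one opposite to its own lies in $A\times B$ and has sum $\Psi_q(P)$. So it is the code of $P$. ∎

**LEMMA 5.** *In every chain, $Z_{13}$ is empty.*

*Proof for $n=2$.* We begin with the only use of the choice of directions of monotonicity. Suppose that $(x,y)$ and $(x',y')$ are $\Psi_1$-partners. Their $1$-codes differ by (C) and have equal sums, so $(x-x')(y-y')<0$. For $\Psi_3$-partners the same argument gives $(x-x')(y-y')>0$. Hence:

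- **(N)** A $1$-hexagon and a $3$-hexagon in $Z_l$ cannot share a path of three sides.

*Step 1. In every hexagon in $Z_l$, $l\ge5$, the directions of the sides alternate.*

Passing to images, we may take $l=5$. Suppose that two consecutive sides are directed $Q_0\to Q_1\to Q_2$, and add the other side at $Q_0$. Whatever its direction, we get a path of three sides all directed away from one of its vertices $P$.

By Lemma 4, $\pi P$ is a vertex of a $1$-hexagon and of a $3$-hexagon in $Z_4$. If two hexagons share a vertex that is a tail of a line, then their next vertices along this line are heads, and by (U) these have the same image one stage earlier. Applying this three times, we find that the images of both hexagons in $Z_1$ contain the image of our path. This contradicts (N).

*Step 2. If $l\ge3$, two points of $Z_{l+3}$ that lie on a common line and have the same sign have the same image in $Z_l$.*

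Let $q$ be the type of the line. By Lemma 4, the images of the two points in $Z_{l+2}$ are vertices of two $q$-hexagons. Each of these has a side on the line through the two images corresponding to the given line.

By (U), the heads of these two sides have the same image in $Z_{l+1}$, and so do the vertices opposite to them. By Step 1, a vertex opposite to a head has both of its sides directed away from it. So by (U) the vertical neighbors of these opposite vertices have the same image in $Z_l$, and so do their horizontal neighbors.

A vertex, its opposite vertex, and the two neighbors of the latter contain all six coordinates of a hexagon. So the two hexagons have the same image in $Z_l$, with the two chosen sides corresponding. The endpoints of a side are distinguished by their signs, and the claim follows.

*Step 3.* Suppose that $P\in Z_{13}$. Then $\pi P$ is a vertex of a $1$-hexagon and of a $3$-hexagon in $Z_{12}$. Walk from $\pi P$ along both, starting vertically. By Step 2, the next vertices have the same image in $Z_9$, the following ones in $Z_6$, and the third ones in $Z_3$. This contradicts (N).

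*Proof for $n=3$.* Since $x_p$ has type $q$ in (3), we have $a'_r\ne a_r$ for at least one $r\ne p$. By (A), the coordinate $x_p$ determines all such $r$ and the corresponding $a_r$. This has two consequences.

First, by (P2), two points of $Z_2$ with a common coordinate have images in $Z_1$ with two common coordinates.

Second, a point of a core has an $x_p$-partner in $Z^0$, whose $q$-code must differ from its own. So for such a point $a'_r=a_r$ for some $r\ne p$.

Suppose that $P\in Z_3$. Let $q$ be the type of its first coordinate, and let $P'\in X_3$ have the $q$-code $(a'_1,a'_2,a'_3)$ from (3). Then $P$ and $P'$ are $\Psi_q$-partners. By the second consequence and (P2), their images in $Z_2$ have a common coordinate. So their images in $Z_1$ have two common coordinates. These images are $\Psi_q$-partners by (P1) and (P3), and therefore have the same $q$-code. This contradicts (C). Hence $Z_3$ and all later cores are empty. ∎

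**LEMMA 6.** *For $(n,k)=(2,3)$ and $(n,k)=(3,6)$ there is $\psi\in\mathcal P$ such that every $f\in C(I^n)$ has the form (2).*

*Proof.* Put $R=2M+1$, $\eta=R^{-13}/4$ and $M_0=2R^{13}$. For a signed set $X$, let $\mathcal G(X)$ be the set of $\psi\in\mathcal P$ for which some continuous superposition $h$ of size at most $M_0$ satisfies $sh>1$ on $X$. This set is open. We show that it is dense.

Take a nonempty open set $\mathcal O\subseteq\mathcal P$. Divide $I$ into $km$ equal intervals. Let $\psi_{pq}$ be linear and nonconstant on the intervals whose number is congruent to $q$ modulo $k$, and constant on the others. Let $A_{pq}$ be the set of its values at the division points. For large $m$, these values can be chosen so that $\psi\in\mathcal O$ and (A) holds. Property (B) is clear. Property (C) holds as soon as points of $X$ of opposite signs are more than $1/m$ apart. This gives a stage on $X_1=X$.

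Given stage $l$, choose $X_{l+1}$ by Lemma 3. Choose a continuous $w_l:X_l\to I$ equal to $0$ on $Z_l$ and to $1$ on $X_l\setminus X_{l+1}$. Lemmas 2 and 1 give a continuous superposition $H_l$ of size at most $M$ with

$$sH_l>w_l-\eta\quad\text{on }X_l.\tag{4}$$

Then choose the system of stage $l+1$ so near that of stage $l$ that it lies in $\mathcal O$ and all the inequalities (4) obtained so far remain true.

By Lemma 5, $X_{14}$ is empty. With the system of stage $13$, put $H=\sum_{l=1}^{13}R^{-l}H_l$. Its size is at most $1/2$. On $X_l\setminus X_{l+1}$ we have

$$sH>R^{-l}-\eta-M\sum_{j>l}R^{-j}\ge R^{-l}/2-\eta\ge R^{-13}/4.$$

So $4R^{13}H$ shows that this system belongs to $\mathcal G(X)\cap\mathcal O$.

There are countably many signed sets whose positive and negative parts are finite unions of closed boxes with rational vertices. By Baire's theorem, some $\psi$ lies in $\mathcal G(X)$ for all of them.

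Let $\|f\|=1$. Choose such an $X$ with $\{f\ge1/2\}$ in its positive part and $\{f\le-1/2\}$ in its negative part, and take the corresponding $h$. The superposition $g=h/(4M_0)$ has size at most $1/4$. Where $|f|\ge1/2$ we have $|f-g|\le1-1/(4M_0)$, and elsewhere $|f-g|\le3/4$. Thus $\|f-g\|\le1-1/(4M_0)$.

Apply this repeatedly to the normalized remainders. The sizes of the resulting corrections decrease geometrically, so their one-variable functions form uniformly convergent series. The sums give (2). ∎

*Proof of Theorem 1.* Take $\psi$ from Lemma 6 with $n=2$. Two known normalizations remain. Following Kahane (1975), let $\tau_p$ be the homeomorphism of $I$ proportional to $t+\sum_q|\psi_{pq}(t)-\psi_{pq}(0)|$. The functions $\psi_{pq}\circ\tau_p^{-1}$ are monotone and Lipschitz. They still represent every continuous function, since we have only changed the variable on each axis.

Next add constants to the inner functions so that the three inner sums have disjoint ranges. The three outer functions can then be joined into one, as in the version of Lorentz (1966). ∎

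*Proof of Theorem 2.* Sufficiency follows from Lemma 6 for $n=2,3$ and from Kolmogorov's theorem for $n\ge4$. For necessity it is enough to exclude $k=2$ for $n=2$, $k=5$ for $n=3$, and $k=2n$ for $n\ge4$. The first case is Sternfeld's theorem applied to $x_1,x_2,\Psi_1,\Psi_2$.

For the other cases we use a consequence of Sternfeld's theorem and (1). Given $2d$ continuous functions $\xi_i$ on a cube of dimension $d\ge2$ and $\epsilon>0$, there is a measure $\mu$ on the cube with $\|\mu\|=1$, total mass zero, and $\|\xi_{i*}\mu\|<\epsilon$ for all $i$. To get total mass zero, note that the total mass is at most $\|\xi_{1*}\mu\|$ in absolute value, subtract a point mass, and renormalize.

Let $\Psi'_q=\psi_{1q}(x_1)+\psi_{2q}(x_2)$ and $\Psi''_q=\Psi_q-\Psi'_q$. For measures $\mu$ on $I^2$ and $\nu$ on $I^{n-2}$, the image of the product is a convolution:

$$\Psi_{q*}(\mu\otimes\nu)=\Psi'_{q*}\mu\ast\Psi''_{q*}\nu.\tag{5}$$

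If both measures have total mass zero, the image of $\mu\otimes\nu$ under each coordinate vanishes.

Let $n\ge4$ and $k=2n$. Choose $\mu$ as above for $\Psi'_1,\dots,\Psi'_4$, and $\nu$ for $\Psi''_5,\dots,\Psi''_{2n}$. Then $\mu\otimes\nu$ has norm $1$, and its images under all features have norm less than $\epsilon$. So (1) fails.

Let $n=3$ and $k=5$. If all $\psi_{3q}$ are constant, then $x_1x_3$ is not represented. So assume that $\psi_{35}$ is not constant. Choose two disjoint closed squares in $I^2$, small and close together, and a number $t$, so that $t+\Psi'_5$ maps both squares into $\psi_{35}(I)$. On them choose measures $\mu_1,\mu_2$ as above for $\Psi'_1,\dots,\Psi'_4$.

Put $\gamma_i=(t+\Psi'_5)_*\mu_i$. Transport $\gamma_i$ by the Borel right inverse of $\psi_{35}$ that takes the least preimage. This gives a measure $\nu_i$ on $I$ of total mass zero with $\psi_{35*}\nu_i=\gamma_i$.

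If $\gamma_1=0$, put $\rho=\mu_1\otimes(\delta_0-\delta_1)$, where $\delta_0,\delta_1$ are the unit masses at $0$ and $1$. Otherwise put

$$\rho=\mu_1\otimes\nu_2-\mu_2\otimes\nu_1,$$

which has norm $\|\nu_1\|+\|\nu_2\|>0$. In both cases $\Psi_{5*}\rho=0$, by (5) and the commutativity of convolution. The images of $\rho$ under the coordinates vanish, and $\|\Psi_{q*}\rho\|\le\epsilon\|\rho\|$ for $q\le4$. Again (1) fails. ∎

*Proof of Theorem 3.* (i) Extend $f$ to the plane by $F(x,y)=f(\bar x,\operatorname{dist}(y,2\mathbb Z))$, where $\bar x$ is the point of $I$ nearest to $x$. Then $F$ has period $2$ in $y$.

Divide $I$ into $2m$ equal intervals. Let $\alpha$ start at $0$, rise linearly by $2$ on each odd interval, and be constant on each even one. Put $\alpha'(x)=4mx-\alpha(x)$. For every $x\in I$, at least one of $\alpha(x),\alpha'(x)$ is an even integer. Hence on $I^2$

$$F(x,\alpha(x)+y)+F(x,\alpha'(x)+y)-F(x,4mx+y)=f(x,y).$$

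Put $\phi(t)=F(t/(2m),t)$ and $\chi(t)=-F(t/(4m),t)$. Since $\alpha(x)$ and $\alpha'(x)$ are within $1$ of $2mx$,

$$|f(x,y)-\phi(\alpha(x)+y)-\phi(\alpha'(x)+y)-\chi(4mx+y)|\le3\,\omega_f(1/m).$$

This proves the first assertion. For the second, replace the inner functions by close functions from $S(\sigma)$, using the uniform continuity of $\phi$ and $\chi$. Then replace $\phi$ and $\chi$ by functions from $S(\sigma)$ that are close to them on an interval containing the ranges of the new inner sums.

(ii) Let $I_0=[0,1/3]$ and $I_1=[2/3,1]$. Take an integer $N>32K+1$ and mark $N^2$ points in each of $I_0,I_1$. For every assignment of zeros and ones to the marked points, fix a continuous extension $w:I\to I$. Call **tests** the functions $w(x)$, the functions $w(y)$, and one continuous function $I^2\to I$ equal to $1$ on $I_0\times I_0$ and to $0$ on the other three sets $I_e\times I_{e'}$. Let $L$ be the number of tests.

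For given inner functions $\alpha_1,\alpha_2,\beta_1,\beta_2$ we select a test at distance at least $1/4$ from every sum $\phi_1(\alpha_1+\beta_1)+\phi_2(\alpha_2+\beta_2)$ with $\|\phi_q\|\le K$.

*Case (a): for some $e\in\{0,1\}$, $\operatorname{osc}(\alpha_q,I_e)\le2\operatorname{osc}(\beta_q,I)$ for both $q$.*

By the Erdős–Szekeres theorem, $N$ marked points of $I_e$ can be listed so that both $\alpha_1$ and $\alpha_2$ are monotone along the list. Select a test $w(x)$ that alternates along the list, by a rule depending only on $\alpha_1,\alpha_2$ and $e$. Put

$$U(t)=\max_y\phi_1(t+\beta_1(y)),\qquad V(t)=\min_y\phi_2(t+\beta_2(y)).$$

If the sum is within $1/4$ of $w(x)$, then so is $U(\alpha_1(x))+V(\alpha_2(x))$.

As $t$ runs over an interval of length $\operatorname{osc}(\beta_1,I)$, the intervals $t+\beta_1(I)$ have a common point. So there $U$ is the maximum of a nonincreasing and a nondecreasing function, and has variation at most $4K$. Hence its variation on $\alpha_1(I_e)$ is at most $8K$. The same holds for $V$ on $\alpha_2(I_e)$. Summing along the list gives $(N-1)/2\le16K$, which is false.

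*Case (b): the same condition holds with $\alpha$ and $\beta$ interchanged.* Select a test $w(y)$ in the same way.

*Case (c): neither condition holds.*

An index $q$ cannot witness the failure of both (a) and (b). So, after renumbering, for both values of $e$ we have

$$\operatorname{osc}(\alpha_1,I_e)>2\operatorname{osc}(\beta_1,I),\qquad\operatorname{osc}(\beta_2,I_e)>2\operatorname{osc}(\alpha_2,I).$$

Let $s_e$ be the midpoint of $\alpha_1(I_e)+\beta_1(0)$, and $t_e$ the midpoint of $\alpha_2(0)+\beta_2(I_e)$. Consider the rectangle in $I_e\times I_{e'}$ spanned by points where $\alpha_1$ and $\beta_2$ attain their extreme values on these intervals. By the Poincaré–Miranda theorem, it contains a point where the two inner sums equal $s_e$ and $t_{e'}$.

The alternating sum of the four values $\phi_1(s_e)+\phi_2(t_{e'})$ is $0$, while that of the last test at these points is $1$. Select that test.

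Now fix disjoint closed intervals $J_1,\dots,J_m\subset I$ and identify each $J_i\times J_j$ affinely with $I^2$. Any inner functions on $I$ then select an $m\times m$ array of tests. This array is determined by two tests for each $i$, two tests for each $j$, and the ordering of the $12m$ oscillations and doubled oscillations compared above. So at most $L^{4m}(12m)^{12m}$ arrays can be selected.

A uniformly random array differs everywhere from a given one with probability $(1-1/L)^{m^2}$. For large $m$ there is therefore an array that agrees in at least one place with every array that can be selected. Extend it to a continuous function $f_K:I^2\to I$. This function has the required property.

Finally, take disjoint closed squares $Q_1,Q_2,\dots$ in $I^2$ converging to a point outside all of them. By Tietze's theorem there is $f\in C(I^2)$ equal on each $Q_K$ to a rescaled copy of $K^{-1/2}f_K$. If $f$ were a sum of two terms, their outer functions could be taken bounded by some constant $D$. Then $f_K$ would be a sum of two terms with outer functions bounded by $DK^{1/2}$, which is impossible for $K\ge D^2$. ∎

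## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $I^n$ | unit cube of dimension $n$ |
| $C(X)$ | continuous real functions on $X$ |
| $\Vert f\Vert$, $\Vert\mu\Vert$ | supremum norm, total variation |
| $\omega_f$ | modulus of continuity of $f$ |
| $\operatorname{osc}(g,J)$ | length of the interval $g(J)$ |
| $S(\sigma)$ | finite sums $\sum_i a_i\sigma(b_it+c_i)$ |
| $\xi_*\mu$ | image of the measure $\mu$ under $\xi$ |
| $\mathcal P$ | space of monotone systems of inner functions |
| $\Psi_q$ | inner sum $\sum_p\psi_{pq}(x_p)$ |
| $A_{pq}$ | step values of $\psi_{pq}$ in a stage |
| $X_l$, $Z_l$ | signed set and core of the $l$-th stage |
| $\pi$ | nearest point map $X_{l+1}\to Z_l$ |
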